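\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Regime switching of exercise opportunities lowers\\ the value of a perpetual call: the reversible case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a perpetual call on a geometric Brownian motion that can be exercised only at random times, whose arrival rate is driven by an observed, stationary, reversible Markov chain with finitely many regimes. When the drift and the volatility do not depend on the regime, we prove that the option is worth less than under Poisson arrivals with the same mean rate, throughout the continuation region of the Poisson problem, unless the rate is constant. This is an optimal stopping analogue of Ross's conjecture for queues. It can fail for other increasing payoffs. For the put without dividends and with $r>\sigma^2/2$, an exact variational formula also shows that the out-of-the-money value is nondecreasing in the speed of switching. Finally, allowing regime-dependent drifts and volatilities, we find the first-order term of the value when opportunities and switches are both frequent.
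\end{abstract}

\section{Introduction}
The basic model of investment timing, due to McDonald and Siegel \cite{MS}, is the optimal stopping problem
\begin{equation}\label{primal}
\sup_{\tau\in\mathcal T}\E\big[e^{-r\tau}(\alpha X_\tau-K)\,\big|\,X_0=x\big],
\end{equation}
where $X$ is a geometric Brownian motion. Illiquidity is modelled by restricting the set $\mathcal T$ of stopping times. Dupuis and Wang \cite{DW02} allowed stopping only at the jumps of a Poisson process. Arai and Takenaka \cite{AT} added a two-state regime process and allowed stopping only at those jumps that fall in one of the two regimes. Opportunities then arrive at a rate that switches between $0$ and a positive value.

We ask what this switching costs, apart from its effect on the number of opportunities. Suppose that they arrive at rate $\eta_i$ in regime $i$, and let $\bar\eta$ be the mean rate. Is the investor better or worse off than with the constant rate $\bar\eta$? Two effects compete. Opportunities come in clusters, which lengthens the wait. But the investor observes the regime and adapts the threshold to it, which has an option value. For general increasing payoffs the second effect can win (Remark \ref{rem-fail}).

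Our main result, Theorem \ref{thm-main}, is that the first effect always wins for the payoff in (\ref{primal}). The theorem assumes that the regime process is reversible and stationary, that it affects only the arrival rate, and that $x$ is at most the threshold of the Poisson problem. It holds for any number of regimes, any rates, any volatility, and any drift $\mu<r$ with $r\geq0$. Every two-state chain and every birth-and-death chain is reversible. The formula of \cite{DW02} is thus the sharp upper bound for this whole class of models, in which the thresholds are in general given only by a coupled nonlinear system.

Reversibility gives two further results. Theorem \ref{thm-var} expresses the out-of-the-money value of the put without dividends, for $r>\sigma^2/2$, as the minimum of an energy. This value is therefore concave and nondecreasing in the arrival and switching rates. Theorem \ref{thm-asy} treats reversible regimes that also affect the drift and the volatility, as in \cite{AT}. It gives the first-order term of the value when all rates are large.

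Let us describe related work. Ross \cite{Ross} conjectured that modulating the arrival rate of a queue increases the mean delay, and more so when the modulation is slower. Rolski \cite{Rol} proved the comparison with Poisson input for single-server queues. Our question is modelled on theirs, with the difference that the agent here optimizes against the modulation. In constrained stopping, Hobson \cite{H} studies rates that depend on the price, Menaldi and Robin \cite{MR} and Saarinen and Taipale \cite{ST} study renewal arrivals, and Lange and Ralph \cite{LR} study the high-intensity limit. Assing, Jacka and Ocejo \cite{AJO} compare initial regimes within one model. We know of no earlier theorem comparing modulated and constant rates in optimal stopping. First-order terms for a single regime are given in \cite{DW02}, \cite{DW05} and \cite{HRW}. Expansions under fast modulation appear in \cite{FPS} for American options, formally and to the order $\sqrt\ve$ in the time scale $\ve$, and in \cite{Cot} for linear pricing equations. Theorem \ref{thm-asy} concerns the order $\ve$.

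The proofs never compute the thresholds. They rely on the classical idea of multiplying an equation by a derivative of its solution, as in Pohozaev \cite{Poh} and Gui \cite{Gui}. The new step is the choice of a nonlinear multiplier for which the switching term has a sign and the arrival rates enter only through $\bar\eta$.

Section 2 sets up the problem. Section 3 constructs the multiplier and proves an inequality for a single function. Section 4 contains the comparison theorems, Section 5 the expansion, and Section 6 the questions that remain open.

\section{Preliminaries and problem formulation}
Let $\theta$ be an irreducible Markov chain on $\{1,\dots,N\}$ with generator $Q=(q_{ij})$ and invariant law $p$. We assume throughout that it is \emph{reversible}, that is, $p_iq_{ij}=p_jq_{ji}$. Products of vectors are taken componentwise, and we write
\[
\av u:=\sum_ip_iu_i,\qquad \av{u,v}:=\av{uv},\qquad u^\pm:=\max(\pm u,0).
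\]
Then $Q$ is self-adjoint, and
\begin{equation}\label{dirichlet}
\av{u,Qv}=-\frac12\sum_{i\neq j}p_iq_{ij}(u_i-u_j)(v_i-v_j).
\end{equation}
Given $\theta$, the opportunities $T_1<T_2<\cdots$ form a Poisson process with intensity $\eta_{\theta_t}$, where $\eta_i\geq0$ and $\bar\eta:=\av\eta>0$. The cash flow process solves
\[
dX_t=X_t(\mu_{\theta_t}dt+\sigma_{\theta_t}dW_t),\qquad \sigma_i>0,
\]
where the Brownian motion $W$ is independent of $\theta$ and the $T_k$. We assume $r\geq0$ and $r>\max_i\mu_i$. The investor observes $X$, $\theta$ and the arrivals, and $\mathcal T$ is the set of stopping times with values in $\{T_1,T_2,\dots,\infty\}$. For $\alpha,K>0$, define
\begin{equation}\label{def-v}
v_i(x):=\sup_{\tau\in\mathcal T}\E^{i,x}\big[e^{-r\tau}(\alpha X_\tau-K){\bf 1}_{\{\tau<\infty\}}\big],
\end{equation}
where $\E^{i,x}$ refers to $\theta_0=i$ and $X_0=x$. The model of \cite{AT} is the case of two regimes with one rate equal to zero. Its payoff has the same positive part as a function $\alpha x-K$, and so it gives the same value.

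We use the variable $y=\log x$ and put
\begin{gather*}
g(y):=\alpha e^y-K,\qquad U_i(y):=v_i(e^y)-g(y),\\
a_i:=\sigma_i^2/2,\qquad m_i:=\mu_i-a_i,\qquad f_i(y):=\alpha(r-\mu_i)e^y-rK.
\end{gather*}

\begin{lem}\label{lem-basic}
We have $0<v_i(x)\leq\alpha x$. The functions $U_i$ are $C^2$, they satisfy
\begin{equation}\label{system}
a_iU_i''+m_iU_i'-rU_i+(QU)_i+\eta_iU_i^-=f_i\quad\text{on }\R,
\end{equation}
and $ce^y\leq-U_i'(y)\leq\alpha e^y$ for some $c>0$.

Suppose further that $(a_i,m_i)=(a,m)$ for all $i$. Let $\beta>1$ be the positive root of $a\xi^2+m\xi=r$, and put $h_i(y):=e^{-\beta y}v_i(e^y)$. Then there is a constant $C$ such that $h_i-C$, $h_i'$ and $h_i''$ decay exponentially as $y\to-\infty$. Moreover, $\av{v(x)}\leq Cx^\beta$ for all $x>0$, with equality for $x\leq K/\alpha$.
\end{lem}

\begin{proof}
The function $v_i$ is a supremum of affine functions of $x$. Since $e^{-rt}X_t$ is a supermartingale and $\tau\geq T_1$, their slopes lie between $0$ and $\alpha\E^{i,1}[e^{-rT_1}X_{T_1}]<\alpha$. This gives $v_i\leq\alpha x$ and the bounds on $U_i'$. Stopping at $T_1$ when the payoff is positive shows that $v_i>0$.

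By dynamic programming at the first switch or arrival, $v_i$ is the resolvent of the geometric Brownian motion of regime $i$, at rate $r+\eta_i+|q_{ii}|$, applied to the continuous function
\[
\sum_{j\neq i}q_{ij}v_j(x)+\eta_i\max(\alpha x-K,v_i(x)).
\]
Hence $v_i$ is $C^2$ and (\ref{system}) holds.

Under the further assumption, $e^{-rt}X_t^\beta$ is a martingale, so $h$ is bounded. It solves
\begin{equation}\label{eq-h}
ah''+(2a\beta+m)h'+Qh=-e^{-\beta y}\eta U^-,
\end{equation}
where $2a\beta+m>0$. The right-hand side vanishes for $e^y\leq K/\alpha$. On that half-line, diagonalizing $Q$ shows that $\av h$ is a constant $C$ and that the other components decay exponentially. Averaging (\ref{eq-h}) over the regimes then gives $\av h'\leq0$ on $\R$.
\end{proof}

\section{A scalar variational inequality}
In Sections 3 and 4 we assume $\mu_i=\mu$ and $\sigma_i=\sigma$ for all $i$. In the proofs we choose the unit of time so that $\sigma=1$, and write $\cL:=\frac12\partial_y^2+m\partial_y-r$.

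Let $\beta>1$ and $-\gamma\leq0$ be the roots of $\xi^2/2+m\xi=r$, so that $2m=\gamma-\beta$ and $2r=\beta\gamma$. Let $\rho>\beta$ be the positive root of $\xi^2/2+m\xi=r+\bar\eta$. Put
\[
n:=\rho-1,\quad \kappa:=\rho-\beta,\quad w:=\frac{\beta+\gamma}2,\quad A:=\frac{\gamma+1}2,\quad J:=\frac{\rho+\gamma}2.
\]
Since $v_i/K$ depends on $(x,\alpha,K)$ only through $\alpha x/K$, we may take $\alpha=n/(\beta-1)$ and $K=\rho/\beta$. Then
\[
S(y):=g'(y)-\beta g(y)=1+n(1-e^y),\qquad f(y)=-\cL g(y)=Ane^y-\frac{\gamma\rho}2,\qquad f(0)=\frac{n-\gamma}2 .
\]

\subsection{The Poisson solution}
Put $C_0:=g(0)$. Define $U_0(y):=C_0e^{\beta y}-g(y)$ for $y\leq0$, and continue it to $y\geq0$ by
\[
s_0(y):=-U_0'(y)=\frac{(1+\gamma)e^y+\kappa e^{-(\kappa+\gamma)y}}{1+\kappa+\gamma}.
\]
For $y<0$ we have $\beta U_0-U_0'=S$, and hence $U_0>0$. Both one-sided derivatives at $0$ equal $-1$. Using $\cL-\bar\eta=\frac12(\partial_y-\rho)(\partial_y+\kappa+\gamma)$, one checks that
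\begin{equation}\label{poisson}
\cL U_0+\bar\eta U_0^-=f\quad\text{on }\R.
\end{equation}
Thus $U_0+g$ is the value function for the constant rate $\bar\eta$, found in \cite{DW02}. Indeed, by Lemma \ref{lem-basic} the difference $d$ between the two is $O(e^y)$ and solves $\cL d=\lambda(y)d$ with $0\leq\lambda\leq\bar\eta$. It vanishes by the Feynman--Kac formula, since $r>\mu$.

For $u\leq0$, let $y_0(u)\geq0$ solve $U_0(y_0)=u$, and define
\[
\omega(u):=\frac{e^{-\rho y_0(u)}}{s_0(y_0(u))},\qquad \Lambda(u):=Ae^{-ny_0(u)},\qquad \Gamma:=\int_{-\infty}^0|u|\,\omega(u)\,du.
\]
The function $e^{\rho y}s_0(y)$ is convex, with slope $\beta+1$ at $0$. Hence $\omega(0)=1$ and $\omega'>0$. As $u\to-\infty$ we have $\omega+|u|\omega'=O(|u|^{-\rho-1})$, so $\Gamma<\infty$. From $s_0'+(\kappa+\gamma)s_0=2Ae^y$ we obtain
\begin{equation}\label{Lambda}
\Lambda=\tfrac12\omega's_0(y_0)^3+m\omega s_0(y_0)^2,\qquad \Lambda'=\omega f'(y_0).
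\end{equation}

\subsection{The multiplier}
For $y\leq0$, write $t=-y$, and let a dot denote $d/dt$. Put $q:=1+2m^+$ and
\[
P:=1+\frac nq(1-e^{-qt}),\qquad Z:=e^{-2mt}S,\qquad \ell:=\dot S/S.
\]
Define $F$ and $\Theta$ by
\begin{equation}\label{def-F}
\dot F+\gamma F+Z=2Je^{\beta t},\quad F(0)=1,\qquad \Theta(y):=Je^{-\beta y}g(y)+\tfrac14SF .
\end{equation}

\begin{lem}\label{lem-weights}
The following hold for $t\geq0$.
\begin{enumerate}
\item[\rm(a)] $1\leq P\leq\min(S,F)$, the ratio $P/S$ is nonincreasing in $t$, and $\dot S-\dot P\leq2m^+(P-1)$.
\item[\rm(b)] $\dot F\leq(\ell+2\beta)F+2Z$.
\item[\rm(c)] $\Theta'(y)\geq AS(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) From (\ref{def-F}) and $\ddot S=-\dot S$ we get $\dot F(0)=\dot S(0)=n$ and
\[
\frac d{dt}\big(e^{2mt}\dot F-\dot S\big)=\beta\gamma e^{2mt}F+\gamma S.
\]
As long as $F\geq0$, it follows that $\dot F\geq e^{-2mt}\dot S\geq\dot P>0$. Thus $F$ increases and $F\geq P$ for all $t$.

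Since $\dot P=e^{-2m^+t}\dot S$, we have $e^{-2m^+t}S\leq P\leq S$. The first inequality says that $\dot P/P\leq\dot S/S$. Finally,
\[
\dot S-\dot P=2m^+n\int_0^te^{-t-2m^+t'}dt'\leq2m^+(P-1).
\]

(b) The function $H:=\dot F-\beta F+Z=2Je^{\beta t}-2wF$ satisfies $\dot H+\gamma H=2wZ$ and $H(0)=\kappa$. Hence
\[
H=\kappa e^{-\gamma t}+(\beta+\gamma)I,\qquad I:=\int_0^te^{-\gamma(t-t')}Z(t')\,dt'.
\]
Since $S$ increases in $t$, we have $\beta I\leq Z$. Next, $\gamma I\leq\max_{[0,t]}Z\leq F+Z$, because $Z\leq F$ if $m\geq0$ and $Z$ increases if $m\leq0$. Lastly, $\kappa\leq n+1=(\ell+1)S$ and $e^{-\gamma t}S\leq\min(F,Z)$, so $\kappa e^{-\gamma t}\leq\ell F+Z$. Therefore $H\leq(\ell+1)F+3Z$, which implies (b).

(c) Put $R:=2Je^{\beta t}-2A$ and $\Delta:=\gamma(F-1)+Z-1$. Then $\dot F=R-\Delta$ and $R\geq n+\gamma t$. Since
\begin{equation}\label{Theta'}
\Theta'=JSe^{\beta t}-\tfrac14S(\ell F+\dot F),
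\end{equation}
the claim is equivalent to $\ell F\leq R+\Delta$. Note that $\ell$ decreases and $1/\ell\geq t+1/n$.

If $\ell(t)\leq\gamma$, then $\ell F\leq n+\gamma(F-1)\leq R+\Delta$, because $Z\geq e^{-\gamma t}\geq1-\gamma t$. If $\ell(t)>\gamma$, then $Z$ increases on $[0,t]$, so $\Delta\geq0$ there. In that case $F(t)\leq1+tR(t)\leq R(t)/\ell(t)$.
\end{proof}

Let $\zeta_-:=P/S$ and $\zeta_+:=F/S$ for $y<0$, and $\zeta_\pm:=1$ for $y\geq0$. Define
\[
\zeta(y,u):=\begin{cases}\zeta_+(y),&u>0,\\ \zeta_-(y)\omega(u),&u\leq0,\end{cases}
\qquad
k(y):=\begin{cases}\beta\zeta_+(y)+e^{2my},&y<0,\\ \beta+1,&y\geq0.\end{cases}
\]
By Lemma \ref{lem-weights} (a) and (b),
\begin{equation}\label{mono}
\zeta\text{ is nondecreasing in }u,\qquad \tfrac12\partial_y\zeta+k{\bf 1}_{\{u>0\}}\geq0,\qquad 0<\zeta_-\leq1.
\end{equation}
The multiplier attached to a function $U$ is
\[
M[U]:=-\zeta(y,U)U'+k(y)U^+.
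\]

\begin{prop}\label{prop-scalar}
Let $U\in C^2(\R)$ satisfy $ce^y\leq-U'\leq\alpha e^y$ for some $c>0$, and put $h:=e^{-\beta y}(U+g)$. Suppose that $h-C$, $h'$ and $h''$ decay exponentially as $y\to-\infty$, for some constant $C$. Then
\begin{equation}\label{scalar}
\int_{-\infty}^\infty M[U]\,(\cL U-f)\,dy\leq J(C_0-C)-\bar\eta\Gamma.
\end{equation}
Equality implies $U=U_0$ on $[0,\infty)$.
\end{prop}

\begin{proof}
Write $s:=-U'$, and let $b$ be the unique zero of $U$. Put $z(y):=-\int_y^0S$ if $m>0$ and $y<0$, and $z(y):=y$ otherwise. We shall prove the two bounds
\begin{align}
\int_{-\infty}^bM[U](\cL U-f)\,dy&\leq J(C_0-C)+\tfrac14+Az(b)-\tfrac14\zeta_-(b)s(b)^2,\label{left}\\
\int_b^\infty M[U](\cL U-f)\,dy&\leq-\bar\eta\Gamma-\tfrac14-Az(b)+\tfrac14\zeta_-(b)s(b)^2,\label{right}
\end{align}
whose sum is (\ref{scalar}).

\medskip\noindent{\bf Step 1:} We prove (\ref{left}) for $b\leq0$. For $y\leq0$, put $\psi:=e^{\beta y}(F+e^{2my}U_0)$ and $\nu:=e^{2\beta y}F/S$. By (\ref{def-F}), $w\psi-\psi'/2=J$, and in particular $\psi$ is bounded. For $y<\min(b,0)$ we have $e^{\beta y}h'=S-s-\beta U$ and
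\[
\cL U-f=e^{\beta y}\big(\tfrac12h''+wh'\big),\qquad e^{\beta y}M[U]=\psi-\nu h'+e^{2wy}(h-C_0).
\]
Multiplying these gives
\[
M[U](\cL U-f)=B'-\big(w\nu-\tfrac14\nu'+\tfrac12e^{2wy}\big)h'^2,
\]
where
\[
B:=Jh+\tfrac12\big(\psi+e^{2wy}(h-C_0)\big)h'-\tfrac14\nu h'^2.
\]
By (\ref{def-F}) and (\ref{Theta'}), the factor in front of $h'^2$ equals $e^{2\beta y}\Theta'/S^2$, which is positive. Hence
\begin{equation}\label{upto}
\int_{-\infty}^{\min(b,0)}M[U](\cL U-f)\,dy\leq B(\min(b,0))-JC.
\end{equation}
If $b\leq0$, substituting $U(b)=0$ gives $B(b)=\Theta(b)-\frac14\zeta_+(b)s(b)^2$. Lemma \ref{lem-weights} gives $\zeta_+\geq\zeta_-$ and $\Theta(b)\leq\Theta(0)+Az(b)$. Since $\Theta(0)=JC_0+\frac14$, we obtain (\ref{left}).

\medskip\noindent{\bf Step 2:} We prove (\ref{left}) for $b>0$. Put $u:=U(0)=\int_0^bs$, and recall that $k=\beta+1$ on $[0,b]$. We have
\[
B(0)=J(C_0+u)+\tfrac14(1+u)^2-\tfrac14(s(0)+ku)^2.
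\]
On $(0,b)$, $M[U]=s+kU$. Integrating by parts and using $m+k/2=A$, we get
\begin{align*}
\int_0^bM[U](\cL U-f)\,dy={}&\frac{s(0)^2-s(b)^2}4+\frac{kus(0)}2-\frac{r+km}2u^2-f(0)u\\
&-\int_0^b\big[As^2+(f'+kf)U+krU^2\big]dy.
\end{align*}
Add this to (\ref{upto}), and use $J+\frac12-f(0)=2A$. The result is the right-hand side of (\ref{left}) minus
\begin{equation}\label{rest}
\frac{\beta+\beta\gamma+k\gamma}4u^2+\int_0^b\big[A(1-s)^2+(f'+kf)U+krU^2\big]dy.
\end{equation}
On $(0,b)$ we have $f'+kf\geq-k\gamma/2$. Also, $\int_0^bU=u^2/2+\int_0^bU(1-s)$. Therefore (\ref{rest}) is at least
\[
\int_0^b\Big[A(1-s)^2-\frac{k\gamma}2U(1-s)+krU^2\Big]dy.
\]
The integrand is nonnegative, because $(k\gamma/2)^2\leq k\beta\gamma(\gamma+1)=4Akr$.

\medskip\noindent{\bf Step 3:} We rewrite the integral in (\ref{right}). Integrate the term containing $U''$ by parts, and take $u=U(y)$ as the variable. As $y\to\infty$, both $|U|$ and $s$ are of exact order $e^y$. The boundary term at infinity therefore vanishes, and the integral equals $\frac14\zeta_-(b)s(b)^2-\int_{-\infty}^0\mathcal I(u)\,du$, where
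\[
\mathcal I:=\tfrac14\zeta_-\omega's^2+\big(m\zeta_--\tfrac14\zeta_-'\big)\omega s+\zeta_-\omega\,\big(ru+f(y)\big).
\]
Let $\tilde f$ be the convex function that equals $f$ on $[0,\infty)$ and the tangent line of $f$ at $0$ on $(-\infty,0]$. We claim that
\begin{equation}\label{three}
\zeta_-z'^2\geq1,\qquad \big(m\zeta_--\tfrac14\zeta_-'\big)z'\geq m,\qquad \zeta_-f(y)\geq\tilde f(z(y)).
\end{equation}
If $m\leq0$ or $y\geq0$, then $\zeta_-=1$ and $z=y$, and the claim is immediate.

Let $m>0$ and $y=-t<0$. The first inequality reads $PS\geq1$. By Lemma \ref{lem-weights} (a), the left-hand side of the second is
\[
mP-\tfrac14(\ell P-\dot P)\geq mP-\tfrac14(\dot S-\dot P)\geq m.
\]
The same lemma gives $1-\zeta_-\leq S-P\leq\gamma\int_0^t(S-1)=\gamma(y-z)$. Since $f(y)\leq n/2$, it follows that $(1-\zeta_-)f(y)\leq f'(0)(y-z)$. Together with $f(y)\geq f(0)+f'(0)y$, this proves the third inequality.

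Put $\varsigma:=s/z'$, so that $dz/du=-1/\varsigma$. By (\ref{three}) and $\zeta_-ru\geq ru$,
\begin{equation}\label{lower}
\mathcal I\geq\tfrac14\omega'\varsigma^2+m\omega\varsigma+\omega\,\big(ru+\tilde f(z)\big).
\end{equation}

\medskip\noindent{\bf Step 4:} Fix $u<0$, and consider the function
\[
\varsigma\longmapsto\tfrac14\omega'\varsigma^2+m\omega\varsigma+\Lambda/\varsigma,\qquad\varsigma>0.
\]
Its derivative has the sign of $\frac12\omega'\varsigma^3+m\omega\varsigma^2-\Lambda$. This cubic has exactly one positive root, which is $s_0(y_0)$ by (\ref{Lambda}). So the function attains its minimum there. Moreover, $\tilde f(z)\geq f(y_0)+f'(y_0)(z-y_0)$, with equality only if $z=y_0$.

Let $\mathcal I_0$ denote $\mathcal I$ for the function $U_0$. Then (\ref{lower}) and (\ref{Lambda}) give
\[
\mathcal I-\mathcal I_0\geq\Lambda\Big(\frac1{s_0(y_0)}-\frac1\varsigma\Big)+\Lambda'(z-y_0)=\frac d{du}\big[\Lambda\,(z-y_0)\big].
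\]
As $u\to-\infty$, $z-y_0$ is bounded and $\Lambda\to0$. Hence $\int\mathcal I\geq\int\mathcal I_0+Az(b)$. On the other hand, the identity of Step 3 applied to $U_0$, together with (\ref{poisson}), gives $\frac14-\int\mathcal I_0=-\bar\eta\Gamma$. This proves (\ref{right}).

Equality requires $z=y_0(u)$ for every $u<0$, that is, $U=U_0$ on $[0,\infty)$.
\end{proof}

\section{Comparison theorems}
\subsection{Modulated and constant arrival rates}
We can now prove the main result. In its statement, $\sigma$, $\alpha$ and $K$ are arbitrary.

\begin{thm}\label{thm-main}
Suppose that $Q$ is reversible, that $\mu_i=\mu$ and $\sigma_i=\sigma$ for all $i$, and that $r\geq0$ and $r>\mu$. Let $\beta$ and $\rho$ be the positive solutions of $\frac12\sigma^2\xi(\xi-1)+\mu\xi=r$ and $\frac12\sigma^2\xi(\xi-1)+\mu\xi=r+\bar\eta$, respectively. Put
\[
\bar x:=\frac K\alpha\,\frac\beta{\beta-1}\,\frac{\rho-1}\rho.
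\]
Then
\begin{equation}\label{main}
\sum_{i=1}^Np_iv_i(x)\leq(\alpha\bar x-K)\Big(\frac x{\bar x}\Big)^\beta,\qquad 0<x\leq\bar x.
\end{equation}
The right-hand side is the value under Poisson arrivals of rate $\bar\eta$, and $\bar x$ is the corresponding threshold. The inequality is strict unless $\eta_1=\dots=\eta_N$.
\end{thm}

\begin{proof}
In the normalization of Section 3, $\bar x=1$ and the right-hand side is $C_0x^\beta$. By Lemma \ref{lem-basic}, it is enough to compare $C$ with $C_0$. Write $M_i:=M[U_i]$ and $s_i:=-U_i'$. We have $M_i=O(e^{-\beta y})$ at $-\infty$ and $M_i=O(e^{-\rho y})$ at $+\infty$. By Lemma \ref{lem-basic}, each of the integrals below converges.

\medskip\noindent{\bf Step 1:} We show that $\int\av{M,QU}\,dy\leq0$. For two regimes $i$ and $j$, put
\[
\Phi(y):=\frac12(U_i-U_j)\int_{U_j}^{U_i}\zeta(y,u)\,du.
\]
This function is locally Lipschitz and symmetric in $i,j$. At almost every point where $U_i\geq U_j$,
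\begin{align*}
(U_i-U_j)(M_i-M_j)+\Phi'={}&\frac{s_i}2\int_{U_j}^{U_i}\big[\zeta(y,U_i)-\zeta(y,u)\big]du
+\frac{s_j}2\int_{U_j}^{U_i}\big[\zeta(y,u)-\zeta(y,U_j)\big]du\\
&+(U_i-U_j)\int_{U_j}^{U_i}\big[\tfrac12\partial_y\zeta+k{\bf 1}_{\{u>0\}}\big]du.
\end{align*}
All three terms are nonnegative by (\ref{mono}). By symmetry, the left-hand side is nonnegative almost everywhere.

Moreover, $\Phi=O(e^{\beta y})$ at $-\infty$ and $\Phi=O(e^{-ny})$ at $+\infty$. Hence $\int(U_i-U_j)(M_i-M_j)\,dy\geq0$, and the claim follows from (\ref{dirichlet}).

\medskip\noindent{\bf Step 2:} Since $\zeta_-\leq1$, the substitution $u=U_i(y)$ gives $\int M_iU_i^-\,dy\leq\Gamma$ for every $i$. Therefore
\[
\int\av{M,\eta U^-}\,dy\leq\bar\eta\Gamma .
\]

\medskip\noindent{\bf Step 3:} Multiply (\ref{system}) by $p_iM_i$, sum over $i$ and integrate. Proposition \ref{prop-scalar} and the two preceding steps give
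\[
0=\int\av{M,\cL U-f+QU+\eta U^-}\,dy\leq J(C_0-C).
\]
Thus $C\leq C_0$. If $C=C_0$, equality holds in (\ref{scalar}) for every $U_i$, so $U_i=U_0$ on $[0,\infty)$. Comparing (\ref{system}) with (\ref{poisson}) then gives $\eta_i=\bar\eta$ for all $i$.
\end{proof}

\begin{cor}\label{cor-put}
Suppose that $Q$ is reversible, that $\mu_i=\mu$ and $\sigma_i=\sigma$ for all $i$, and that $r>0$ and $\mu\leq r$. Then the same comparison holds for the put with payoff $K-x$, at every $x$ at or above its Poisson threshold.
\end{cor}

\begin{proof}
Take $X$ as num\'eraire. The put becomes $x$ times a call with payoff $K\xi-1$ on $\xi=1/X$, with drift $-\mu$ and discount rate $r-\mu$. The law of the regimes and the arrivals is unchanged.
\end{proof}

\begin{rem}\label{rem-fail}
The theorem fails for general increasing payoffs. Write the right-hand side of (\ref{main}) as $C(\bar\eta)x^\beta$; the function $C(\cdot)$ is strictly increasing. Consider the payoff
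\[
\max\big\{C(\bar\eta)\min(x,K/\alpha)^\beta,\ \alpha x-K\big\}.
\]
The first term lies below the Poisson value function, so the value at rate $\bar\eta$ does not change.

Now take two equally likely regimes with rates $\bar\eta/2$ and $3\bar\eta/2$, and first suppress the switching. In the first regime, stopping at $T_1$ earns at least $(1-o(1))C(\bar\eta)x^\beta$ as $x\to0$. In the second, one earns $C(3\bar\eta/2)x^\beta$. For small $x$ and sufficiently slow switching, the mean value therefore exceeds $C(\bar\eta)x^\beta$.
\end{rem}

\subsection{The speed of switching}
Ross's conjecture also concerns the speed of modulation. We can prove its analogue for $r=0$ and $\mu<-\sigma^2/2$. By the symmetry in Corollary \ref{cor-put}, this is the usual put on a stock without dividends, with interest rate greater than $\sigma^2/2$. Let $\mathcal V$ be the set of $C^1$ functions $V:\R\to\R^N$ with $|V|+|V'|=O(\min(e^{\beta y},e^y))$.

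\begin{thm}\label{thm-var}
Suppose that $Q$ is reversible, $r=0$, $\sigma_i=1$ and $\mu_i=\mu<-1/2$, so that $\beta=1-2\mu>2$. For $x\leq K/\alpha$,
\begin{equation}\label{var}
\av{v(x)}=\frac{\beta-2}{\beta K}\,x^\beta\min_{V\in\mathcal V}\int_\R e^{-\beta y}\Big[\tfrac12\av{V'^2}-\av{V,QV}+\av{\eta\,((g-V)^+)^2}\Big]dy.
\end{equation}
For fixed $p$, the value $\av{v(x)}$ is therefore jointly concave and nondecreasing in the rates $\eta_i$ and the symmetric rates $p_iq_{ij}$, $i\neq j$. In particular, it does not decrease when $Q$ is multiplied by a factor greater than one.
\end{thm}

\begin{proof}
Call the integral $\mathcal E_K(V)$. It is convex in $V$ by (\ref{dirichlet}), and its Euler--Lagrange equation is (\ref{system}) with $U=V-g$. The boundary terms vanish on $\mathcal V$ because $\beta>2$. Hence $V(y)=v(e^y)$ is a minimizer.

Translating $y$ and rescaling $V$ shows that $\min\mathcal E_K$ is proportional to $K^{2-\beta}$. The function $K'\mapsto\mathcal E_{K'}(V)-\min\mathcal E_{K'}$ is nonnegative and vanishes at $K$. Differentiating at $K$ gives
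\[
\frac{2-\beta}K\min\mathcal E_K=-2\int_\R e^{-\beta y}\av{\eta U^-}\,dy=-\beta C,
\]
where the last equality comes from averaging and integrating (\ref{eq-h}). This is (\ref{var}). The other assertions hold because $\mathcal E_K(V)$ is affine and nondecreasing in the rates for each $V$.
\end{proof}

\section{Asymptotic behaviors}
We now let $\mu_i$ and $\sigma_i$ depend on the regime, and take $\alpha=1$. Denote by $v^\ve_i$ the value functions for the rates $Q/\ve$ and $\eta/\ve$. Put $G_i(\xi):=a_i\xi^2+m_i\xi-r$, and let $\beta>1$ solve $\av{G(\beta)}=0$. The unconstrained problem with averaged coefficients has the threshold and the value
\[
x^*:=\frac{\beta K}{\beta-1},\qquad v^*(x):=(x^*-K)\Big(\frac x{x^*}\Big)^\beta,\quad x\leq x^*.
\]
Put $\phi_i:=(r-\mu_i)x^*-rK$ and $\lambda:=(\beta-1)x^*$. Then
\begin{equation}\label{phi}
(x^*-K)G(\beta)=\lambda a-\phi,\qquad \av\phi=\lambda\av a>0.
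\end{equation}
Let $D$ be the inverse of $-Q$ on the vectors with mean zero, extended by $D{\bf 1}=0$.

\begin{thm}\label{thm-asy}
Suppose that $Q$ is reversible. The equation $Qu+\eta u^-=\phi$ has a unique solution $u^\infty\in\R^N$. Put
\begin{equation}\label{kstar}
k^*:=\frac{\lambda^2\av{a,Da}-\av{\phi,D\phi}-\av{\phi,u^\infty}}{2\av\phi}.
\end{equation}
Then, for each $i$ and each $x\in(0,x^*)$, as $\ve\to0$,
\[
\frac{v^\ve_i(x)}{v^*(x)}=1+\ve\Big[(DG(\beta))_i+\frac{\av{G(\beta),DG(\beta)}}{\av{G'(\beta)}}\log\frac{x^*}x-\frac{k^*}{x^*-K}\Big]+o(\ve).
\]
\end{thm}

\begin{proof}
Let $b_\ve>\log K$ be the smallest zero of any $U^\ve_i$, and use the variable $z:=(y-b_\ve)/\sqrt\ve$.

\medskip\noindent{\bf Step 1:} We show that $u^\ve(z):=U^\ve(y)/(\ve e^{b_\ve})$ is locally bounded in $C^2$, uniformly in $\ve$. Stopping at $T_1$ gives $U_i^\ve(y)\geq-e^y\max_j(r-\mu_j)\,\E^i[T_1]$, and $\E^i[T_1]=O(\ve)$. Thus, on any interval $[-L,L]$, there is a constant $c_1$ such that $\hat u:=u^\ve+c_1\geq0$. By (\ref{system}),
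\[
a_i\hat u_i''+\sqrt\ve\,m_i\hat u_i'-(\ve r+|q_{ii}|)\hat u_i+\sum_{j\neq i}q_{ij}\hat u_j\leq c_2.
\]
The Green function of this scalar operator on $[-L,L]$ gives
\[
\sum_{j\neq i}q_{ij}\int_{-L+1}^{L-1}\hat u_j\,dz\leq c_3(\hat u_i(0)+1),
\]
with constants independent of $\ve\leq1$.

Each $u_j^\ve$ decreases, and $L$ is arbitrary. So a bound on $u_i^\ve(0)$ yields local bounds on $u_j^\ve$ whenever $q_{ij}>0$. One component vanishes at $0$, and irreducibility then bounds all of them. (If $N=1$, first split the regime into two identical copies.) The equation now bounds the derivatives.

\medskip\noindent{\bf Step 2:} We describe $V^\ve:=U^\ve+g$ for $z\leq0$, where its equation is linear. The Perron eigenvalue of $Q+\ve\,\mathrm{diag}\,G(\xi)$ is
\[
\ve\av{G(\xi)}+\ve^2\av{G(\xi),DG(\xi)}+O(\ve^3),
\]
and its eigenvector with mean one is ${\bf 1}+\ve DG(\xi)+O(\ve^2)$. The eigenvalue vanishes at
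\begin{equation}\label{beta-eps}
\beta_\ve=\beta-\ve\frac{\av{G(\beta),DG(\beta)}}{\av{G'(\beta)}}+O(\ve^2),
\end{equation}
and at a point $\tilde\beta_\ve\leq0$ near the other root of $\av G$. Call the corresponding eigenvectors $\chi^\ve$ and $\tilde\chi^\ve$.

The pair $(V^\ve,\partial_zV^\ve)$ solves a constant-coefficient first-order system. Its matrix converges to that of $aV''+QV=0$, which has $N-1$ positive eigenvalues, $N-1$ negative ones and a double zero. For small $\ve$, the two eigenvalues near zero have the eigenvectors $(\chi^\ve,\sqrt\ve\beta_\ve\chi^\ve)$ and $(\tilde\chi^\ve,\sqrt\ve\tilde\beta_\ve\tilde\chi^\ve)$.

By Step 1, at $z=0$ the pair equals $(g{\bf 1},\sqrt\ve g'{\bf 1})+O(\ve e^{b_\ve})$. It is therefore within $O(\ve e^{b_\ve})$ of the span of these two eigenvectors. The spectral projections onto the three groups of eigenvalues are bounded uniformly in $\ve$, and $V^\ve\to0$ as $z\to-\infty$. Hence, for some $c>0$ and $C_\ve$,
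\begin{equation}\label{modes}
V^\ve=C_\ve e^{\beta_\ve y}\chi^\ve+O(\ve e^{b_\ve}e^{cz}),\qquad z\leq0.
\end{equation}
The $z$-derivative of the remainder obeys the same bound.

Put $S_\ve(y):=C_\ve e^{\beta_\ve y}-g(y)$. Averaging (\ref{modes}) gives $S_\ve(b_\ve)=O(\ve e^{b_\ve})$ and $S_\ve'(b_\ve)=O(\sqrt\ve e^{b_\ve})$. Since $\beta_\ve S_\ve-S_\ve'=\beta_\ve K-(\beta_\ve-1)e^y$, it follows that $e^{b_\ve}\to x^*$ and $S_\ve''(b_\ve)\to\lambda$.

\medskip\noindent{\bf Step 3:} Every sequence $\ve\to0$ has a subsequence along which $U^\ve/\ve$ converges locally in $C^2$, in the variable $z$, and
\[
S_\ve/\ve\to\tfrac12\lambda(z-z_0)^2-k_0
\]
for some $z_0$ and $k_0$. The limit $u$ of $U^\ve/\ve$ is nonincreasing and bounded below, and it solves
\[
au''+Qu+\eta u^-=\phi\quad\text{on }\R.
\]
By (\ref{modes}) and (\ref{phi}), with $\chi:=D(\lambda a-\phi)$,
\[
u(z)=\tfrac12\lambda(z-z_0)^2-k_0+\chi+O(e^{cz}),\qquad z\to-\infty,
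\]
and this expansion may be differentiated. As $z\to\infty$, $u$ converges, hence so does $u''$. Thus $u'\to0$, and the limit $u^\infty$ solves $Qu+\eta u^-=\phi$.

This solution is unique. If $\tilde u$ is another one, the maximum principle and irreducibility show that $u^\infty-\tilde u$ is a constant vector. Then $\eta(u^\infty)^-=\eta\tilde u^-$. A nonzero constant would force $\eta\tilde u^-=0$, which contradicts $\av\phi>0$.

\medskip\noindent{\bf Step 4:} Since $Q$ is self-adjoint, the quantity
\[
\tfrac12\av{au'^2}+\tfrac12\av{u,Qu}-\tfrac12\av{\eta(u^-)^2}-\av{\phi,u}
\]
does not depend on $z$. Its limit at $+\infty$ is $-\frac12\av{\phi,u^\infty}$. Its limit at $-\infty$ is
\[
\av\phi k_0-\av{\phi,\chi}+\tfrac12\av{\chi,Q\chi}=\av\phi k_0-\tfrac12\big(\lambda^2\av{a,Da}-\av{\phi,D\phi}\big).
\]
Therefore $k_0=k^*$ along every subsequence.

The function $S_\ve$ has a single critical point, so $\min S_\ve=-\ve k^*+o(\ve)$. Equivalently,
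\[
C_\ve=\sup_{x>0}\frac{x-K-\ve k^*}{x^{\beta_\ve}}+o(\ve)=\frac{x^*-K-\ve k^*}{(x^*)^{\beta_\ve}}+o(\ve).
\]
For fixed $x<x^*$, the remainder in (\ref{modes}) is $o(\ve)$. Inserting (\ref{beta-eps}) and the expansion of $\chi^\ve$ completes the proof.
\end{proof}

Suppose in particular that $\mu_i=\mu$ and $\sigma_i=\sigma$. Then $\phi$ is constant and $u_i^\infty=-\av\phi\,\E^i[T_1]$, with $T_1$ computed for $\ve=1$. Writing $\overline T:=\sum_ip_i\E^i[T_1]$ for the mean waiting time, we obtain
\[
\frac{v_i^\ve(x)}{v^*(x)}=1-\frac{\sigma^2\beta(\beta-1)}4\,\overline T\,\ve+o(\ve),\qquad
\overline T=\max_{u\in\R^N}\big[2\av u+\av{u,Qu}-\av{\eta u^2}\big].
\]
To first order, the two constraints thus act only through $\overline T$, and faster switching never hurts, for all $r>\mu$. In the model of \cite{AT}, where regime $i$ is left at rate $\lambda_i$ and only regime $1$ has arrivals, at rate $\eta$,
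\[
\overline T=\frac1{\bar\eta}+\frac{\lambda_1}{\lambda_0(\lambda_0+\lambda_1)},\qquad \bar\eta=\frac{\lambda_0\eta}{\lambda_0+\lambda_1}.
\]
The first term is the cost of scarce opportunities, and the second is the cost of their clustering.

\section{Conclusions}
For a perpetual call, we have shown that a constant arrival rate is best among all stationary, reversible, finite-state modulations of the rate with a given mean, when the initial value lies in the continuation region of the Poisson problem. Being able to adapt the threshold to the regime never makes up for the clustering of opportunities.

Three questions remain open. We do not know whether Theorem \ref{thm-main} holds for irreversible chains; Step 1 of its proof depends on (\ref{dirichlet}). We have not treated initial values above $\bar x$. Finally, monotonicity in the speed of switching is proved exactly only under the assumptions of Theorem \ref{thm-var}, and otherwise only to first order.

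\end{document}
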